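# Online Rank Elicitation for Plackett-Luce: The Trade-off between Rounds and Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of finding an approximately most probable ranking (AMPR) of $M$ items from pairwise comparisons under a Plackett-Luce model with arbitrary skills. Szörényi, Busa-Fekete, Paul and Hüllermeier solved it by repeated runs of QuickSort. Later work reached the optimal sample complexity $\Theta(M\epsilon^{-2}\log(M/\delta))$, with no limit on adaptivity. We show that this complexity can be attained in $1+\lceil \log M/(2\log(1/\epsilon))\rceil$ rounds. More generally, for $\delta\ge M^{-O(1)}$, the optimal number of comparisons in $k\le\log M$ rounds is
$$\Theta\Big(kM\big(M\epsilon^{-2}\log M\big)^{1/k}+M\epsilon^{-2}\log M\Big),$$
with constants independent of $M$, $k$ and $\epsilon$. For fixed $\epsilon$ this holds for every $k$. For very small $\epsilon$ there may be one exceptional $k$, at which our bounds differ by a factor $(\log M)^{O(1/k)}$.

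## 1 Introduction

In online rank elicitation, a learner chooses pairs of items, observes noisy comparisons, and must then order all items. Comparisons are often collected in batches, as in crowdsourcing. The learner then pays both for the comparisons and for each round of waiting.

Szörényi et al. [1] studied the problem under the Plackett-Luce (PL) model. Their Theorem 4 finds a ranking of accuracy $\epsilon$ with $O(\Delta^{-2}\log\frac{M}{\Delta\delta})$ calls of a budgeted QuickSort, each making $O(M\log M)$ comparisons. Here $\Delta$ is the larger of $\epsilon$ and the smallest gap between two items. The extra factor $\log M$ has since been removed, and the resulting bound is minimax optimal [2, 3].

In this paper, we strengthen these results by optimizing comparisons and rounds together. Put $B=\epsilon^{-2}\log M$. Noiseless sorting in $k$ rounds takes about $kM^{1+1/k}$ comparisons. Running the QuickSorts of [1] side by side, each in $k$ rounds, therefore costs $kM^{1+1/k}B$. We show that the right answer is
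$$kM^{1+1/k}B^{1/k}+MB .$$
Theorem 8 gives the upper and the lower bound. Two consequences follow.

- The optimal sample complexity takes $\Theta(1+\log M/\log(1/\epsilon))$ rounds. For $\epsilon=M^{-\alpha}$ it takes exactly $1+\lceil 1/(2\alpha)\rceil$ rounds (Corollary 9).
- With unknown gaps, the bound of [1] can be lowered by a factor $\log M$ while using only $O(\log(M/\Delta))$ rounds (Corollary 10).

The main idea is that only a small sample of items takes part in many QuickSorts. Every other item takes part in one, which locates it roughly. The errors are repaired in a round that also continues the search.

## 2 Related Work

Falahatgar et al. [2] rank with $O(M\epsilon^{-2}\log(M/\delta))$ comparisons under transitivity conditions that PL satisfies. Ren et al. [3] give matching bounds for PL, and in [4] they give bounds in terms of the individual gaps. None of these bounds restricts the number of rounds. Saha and Gopalan [5] measure accuracy by additive differences of normalized skills. That goal allows weak items to be ordered arbitrarily, whereas AMPR contains ordinary sorting as a limiting case.

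Noiseless sorting in rounds was analyzed by Alon, Azar and Vishkin [6] and by Alon and Azar [7]. The closest work with noise is by Braverman, Mao and Peres [8]. When each comparison is correct with probability $2/3$, they obtain $\Theta(M^2\log M)$ for one round and $\Theta(M^{3/2}\log M)$ for two. For larger constant $k$, their bounds are tight up to polylogarithmic factors. Their model has no near-ties and no accuracy parameter. Limited adaptivity has also been studied for top-item selection [9], dueling-bandit regret [10] and adversarial comparators [11].

Several of our tools are borrowed.

- Ailon [12] proved that QuickSort preserves PL marginals, and [1] turned this into an estimator.
- The analysis of QuickSort on arbitrary tournaments goes back to Ailon and Mohri [13].
- Random anchors are used in [8, 14], and groups of items of similar skill in [15].
- Our lower bound extends Boppana's method of counting acyclic orientations [16]. It also uses the observation from [8] that most adjacent pairs must be compared often.

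## 3 Notation

The items are $[M]=\{1,\dots,M\}$. Logarithms are natural and $L=\log M$. We write $[x]_T=\max\{-T,\min\{T,x\}\}$ and $\|Y\|_\nu=(\mathbb E|Y|^\nu)^{1/\nu}$. The constants $c$, $C$ and those in $O(\cdot)$ are absolute. "With high probability" (whp) means with probability $1-O(M^{-2})$.

We assume that $M$ exceeds a sufficiently large absolute constant. For bounded $M$, comparing all pairs in one round already has the optimal cost $\Theta(\epsilon^{-2}\log(1/\delta))$.

## 4 Preference-based Approximations in Rounds

Item $i$ wins a comparison with $j$ with probability $p_{i,j}$, independently of all other comparisons. Following [1], a ranking is an **$\epsilon$-AMPR** if it places $i$ above $j$ whenever $p_{i,j}>1/2+\epsilon$.

In a **round**, the learner submits a multiset of pairs and then sees all the outcomes. For $\epsilon,\delta\in(0,1/4]$, let $N_k(M,\epsilon,\delta)$ be the least $N$ for which some randomized learner

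- uses at most $k$ rounds and $N$ comparisons on every run, and
- returns an $\epsilon$-AMPR with probability at least $1-\delta$ under every PL model.

## 5 The Plackett-Luce Model

A PL model with skills $v_i>0$ has pairwise marginals $p_{i,j}=v_i/(v_i+v_j)$. Put $\theta_i=\log v_i$, and call $|\theta_i-\theta_j|$ the *distance* between $i$ and $j$. At distance $d$, the weaker item wins with probability at most $e^{-d}$.

Large distances are costly to estimate, so we clip them. A **$(T,\gamma)$-estimate** for $(i,j)$ is a number $x_{ij}$ with $|x_{ij}-[\theta_i-\theta_j]_T|\le\gamma$. We take $x_{ji}=-x_{ij}$ and $x_{ii}=0$. A **$\gamma$-table** consists of $(20,\gamma)$-estimates for all pairs. Throughout, $0<\gamma\le1\le T$.

**Lemma 1.** *For $\eta\le1/2$, the clipped empirical log-odds of $\lceil Ce^T\gamma^{-2}\log(1/\eta)\rceil$ independent Bernoulli$(p_{i,j})$ samples is a $(T,\gamma)$-estimate with probability at least $1-\eta$.*

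To **measure** a pair is to apply Lemma 1 to direct comparisons, in one round. We use $\eta=M^{-6}$ unless stated otherwise.

**Lemma 2.** *An $\epsilon$-table determines an $\epsilon$-AMPR. Moreover, suppose that a $k$-round algorithm whp returns a $\gamma$-table within $N$ comparisons. Then another $k$-round algorithm returns one with probability at least $1-\delta$ and never exceeds $O(\lambda N)$ comparisons, where $\lambda=\log(M/\delta)/\log M$.*

We build tables from comparisons with reference items. For $D\ge10$, a **$D$-chain** is a possibly empty list $A=(a_1,\dots,a_n)$ of *anchors* with $\theta_{a_{l+1}}-\theta_{a_l}>D$. Relative to $A$ we use the following terms.

- The **cell** of $i$ is $c(i)=\#\{l:\theta_{a_l}<\theta_i\}$.
- An **$h$-hint** for $i$ is an integer in $\{0,\dots,n\}$ within $h$ of $c(i)$.
- A **$\gamma$-profile** of $i$ consists of $(8D,\gamma)$-estimates $x_{ia}$ for all anchors $a$.
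- An item is **remote** if its distance from every anchor exceeds $4D$.

**Lemma 3.**

1. *Given $(2D,1)$-estimates for all pairs in a set $X$, take a maximal subset with $|x_{ab}|>D+3$ for all distinct members $a,b$. Sorted by the signs of the estimates, it is a $D$-chain with distances above $D+2$. Every item of $X$ is within $D+4<2D$ of a known anchor. We call this chain a net of $X$.*
2. *Suppose we guess the order of $i$ and each anchor, correctly at all distances above $\ell$. Then the number of anchors guessed to be below $i$ is a $(1+2\ell/D)$-hint. Given an $h$-hint, $O(h+1)$ measurements in one round yield a $\gamma$-profile.*
3. *Suppose we have $(\gamma/2)$-profiles of all items. Suppose we also have $(20,\gamma)$-estimates for a family of pairs that includes all pairs of remote items sharing a cell. These data determine a $\gamma$-table.*
4. *A $1$-table on $X$ can be refined to a $\gamma$-table in one round, by $O(|X|)$ measurements with parameters $(80,\gamma/2)$.*

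Lemmas 1–3 are proved in Appendix A.

Let $H_g$ be the set of items in cell $g$ at distance more than $2D$ from every anchor. It is an interval of the true order, and it avoids $X$ if $A$ is a net of $X$. We **list** an item if all entries of its $1$-profile exceed $2D+1$ in absolute value. A listed item has a known cell $g$ and lies in $H_g$. Conversely, an item at distance more than $3D$ from all anchors is listed once its profile is known.

## 6 Ranking Distributions based on Sorting

Let $S\subseteq X$ with $n=|S|\ge1$. Consider QuickSort on $X$ with pivots restricted to $S$. Each $q\in S$ has an independent exponential clock of rate one. When it rings, $q$ leaves its bucket and splits the rest of that bucket into the items that beat $q$ and those that lose to it. At the end, every $q\in S$ is ordered relative to every other $i\in X$. We call this order the *verdict* on $(i,q)$.

The procedure $\mathrm{QS}(X,S,r)$ runs this process in $r$ rounds. Set $t_0=0$, $t_r=\infty$, and $t_l=n^{l/r-1}$ for $0<l<r$. In round $l$, each $q$ that rings in $(t_{l-1},t_l]$ is compared once with every item that shared its bucket at time $t_{l-1}$. These outcomes determine the process up to time $t_l$.

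**Proposition 4.** *The verdict places $i$ above $q$ with probability $p_{i,q}$. The number $Q$ of comparisons satisfies $\|Q\|_\nu\le C\nu\,r|X|n^{1/r}$ for all integers $\nu\ge1$.*

The first claim is Ailon's pairwise stability [12].

### 6.1 The Scouting Algorithm

Algorithm 1 estimates distances within a sample and gives every item a hint. Splitting the items into groups makes both the cost and the total error of the hints concentrate.

> **Algorithm 1** SCOUT$(S,Z,D,r)$
>
> 1. Let $G=\Theta(e^{8D}L)$, with $G\ge L$, be the sample size of an $(8D,1)$-measurement. Split $[M]$ into groups $I_1,\dots,I_G$ of size at most $\lceil M/G\rceil$.
> 2. Independently and in parallel, run $G$ copies of $\mathrm{QS}(S\cup Z,S,r)$, called the *survey*, and one copy of $\mathrm{QS}(S\cup I_t,S,r)$ for each $t$.
> 3. Use the survey verdicts as samples in Lemma 1. Compute a net $A$ of $S$ and $1$-profiles of the items of $Z$.
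> 4. For $i\in I_t$, let $\hat c(i)$ be the number of anchors placed below $i$ in the copy for $I_t$.

**Proposition 5.** *Fix $S\neq\emptyset$ and $Z$, and suppose $G\le M$. Whp the net and the profiles are valid, and SCOUT makes $O\big(r|S|^{1/r}(M+G|S\cup Z|)\big)$ comparisons. Whp the errors $d_i=|\hat c(i)-c(i)|$ satisfy*
$$\max_i d_i\le1+8L/D,\qquad \sum_i d_i=O(M).$$
*The net depends only on clocks and comparisons within $S$.*

Both propositions are proved in Appendix B.

## 7 The Table Problem and its Analysis

We give two algorithms for computing tables. For $k\ge2$ rounds and accuracy $\gamma$, define
$$B=\gamma^{-2}L,\qquad s=(MB)^{1/k},\qquad w=s/B.\tag{1}$$
Then $M=s^{k-1}w$ and $w\le\sqrt M$. The aim is to spend about $s$ comparisons per item in each round. The first $k-1$ rounds should leave about $w$ unresolved partners per item, and the last round measures those pairs.

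Algorithm 2 applies when $w\ge L^8$. Put $D=(\log w)/32$, and let $R$ be the least odd integer with $R\ge16L/D$. Put $u=\lceil s\rceil$ if $k=2$, and $u=\lceil s/R^2\rceil$ otherwise. The **vote** on an ordered pair $(i,q)$ is the majority of $R$ fresh comparisons.

> **Algorithm 2** FEWROUNDS$(k,\gamma)$
>
> 1. Give each item an independent uniform label $U_i\in[0,1]$. Let $Z=\{i:U_i\le1/w\}$.
> 2. *Rounds $1,\dots,k-2$.* Independently of the labels, put each item in $S$ with probability $1/(uw)$. Run SCOUT$(S,Z,D,k-2)$. If $k=2$, take $A$ empty and $\hat c\equiv0$ instead.
> 3. Among the listed items of $Z$ in cell $g$, let $P_g$ contain the $u$ with the smallest labels, or all of them if there are fewer.
> 4. *Round $k-1$.*
>    - (a) Obtain a $1$-profile of each item $i$, using $\hat c(i)$ as an $R$-hint.
>    - (b) Measure all pairs within each $P_g$, with parameters $(2D,1)$.
>    - (c) Take a vote on $(i,q)$ whenever $q\in P_g\setminus\{i\}$ and $|g-\hat c(i)|\le R$.
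> 5. Let $A^+$ consist of $A$ and a net of each $P_g$. Call an item *loose* if all entries of its profile from (a) exceed $3D+1$ in absolute value. Two loose items $i,j$ in the same cell $g$ of $A$ are *twins* if their votes agree on all of $P_g\setminus\{i,j\}$.
> 6. *Round $k$.* Obtain $(\gamma/2)$-profiles relative to $A^+$, using hints from step 4 (see Appendix C). Measure all pairs of twins with parameters $(20,\gamma)$. Apply Lemma 3(3).

Algorithm 3 computes a $1$-table in $r\ge L/(16\log L)$ rounds. In this range we can afford only a constant number of measurements per item on average. We therefore guess the structure of each cell cheaply and then check the guess.

> **Algorithm 3** MANYROUNDS$(r)$, with $D=10$ and $J=\lceil\log_2L\rceil+10$
>
> 1. Put each item in $S$ independently with probability $1/L$. Run SCOUT$(S,\emptyset,D,r-J)$.
> 2. For all $i$ in parallel, try $h=1,2,4,\dots$ up to $2L$. Measure $i$ against $a_{\hat c(i)-h}$ and $a_{\hat c(i)+h}$ with parameters $(20,1)$. Stop when the first estimate is above $1$ and the second is below $-1$. An index outside the chain passes automatically.
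> 3. Obtain $(1/2)$-profiles, using $\hat c(i)$ as an $h$-hint. Let $Y_g$ be the set of listed items in cell $g$.
> 4. *Trial.* For each nonempty $Y_g$, run $\lceil\sqrt L\rceil$ copies of $\mathrm{QS}(Y_g,Y_g,5)$. Abandon the trial if it would exceed $|Y_g|L$ comparisons. From the verdicts, form a tentative net of $Y_g$ and assign each item a tentative anchor, as in Lemma 3(1).
> 5. *Check.* With parameters $(20,1)$, measure each tentative anchor against its predecessor and each item against its anchor. Accept if the former estimates all exceed $D+1$ and the latter are all at most $D+5$ in absolute value.
> 6. If the net is accepted, compute a $1$-table on $Y_g$ by Lemma 3(2) and 3(3). Otherwise measure all pairs in $Y_g$.
> 7. Apply Lemma 3(3) to $A$.

### 7.1 Sample Complexity Analysis of the Table Algorithms

In Algorithm 2, each member of $P_g$ that lies between two items separates their votes with probability at least $1/2$. This holds however close the skills are, and it keeps the number of twins small. The proof is in Appendix C.

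**Theorem 6.** *If $k\ge2$ and $w\ge L^8$, then whp FEWROUNDS returns a $\gamma$-table in $k$ rounds with $O\big(kMs\,(L/\log w)^{6/k}\big)$ comparisons.*

Together, the two algorithms cover every number of rounds at constant accuracy. The proof is in Appendix D.

**Theorem 7.** *For $1\le r\le\lceil L\rceil$, a $1$-table can be computed whp in $r$ rounds with $O\big(rM(ML)^{1/r}\big)$ comparisons.*

## 8 The AMPR Problem and its Analysis

By Lemma 2, it suffices to compute an $\epsilon$-table. With one round, we measure all pairs. With $k\ge2$ rounds, we take the cheaper of two methods:

- run FEWROUNDS$(k,\epsilon)$, if it applies;
- compute a $1$-table in $k-1$ rounds and refine it by Lemma 3(4).

### 8.1 Sample Complexity Analysis

The following is our main result.

**Theorem 8.** *Let $\epsilon,\delta\in(0,1/4]$ and $1\le k\le\lceil\log M\rceil$. Put $\lambda=\log(M/\delta)/\log M$ and*
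$$F_k=kM\Big(\frac{M\log M}{\epsilon^2}\Big)^{1/k}+\frac{M\log M}{\epsilon^2}.$$

1. *For every $k$, $N_k(M,\epsilon,\delta)\ge cF_k$.*
2. *For every $k$ with at most one exception, $N_k(M,\epsilon,\delta)\le C\lambda F_k$. The exception depends only on $M$ and $\epsilon$, and there is none if $\epsilon\ge M^{-1/(4\log\log M)}$. At the exception, the bound holds with an extra factor $(\log M)^{18/k}$.*
3. *For $k=1+\lceil\log M/(2\log(1/\epsilon))\rceil$, and without exception, $N_k(M,\epsilon,\delta)\le CM\epsilon^{-2}\log(M/\delta)$.*

The upper bounds are proved in Appendix E and the lower bound in Appendix F. For the lower bound, we hide near-ties between neighbors. The learner must compare almost all of them $\Omega(B)$ times, so it must nearly know the list of neighbors before the last round. We then count how many orderings it can distinguish by that time.

For example, at constant $\epsilon$ and $\delta$, two rounds cost $\Theta(M^{3/2}\sqrt{\log M})$. This is less than the $\Theta(M^{3/2}\log M)$ needed under constant noise [8].

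**Corollary 9.** *Let $\delta\ge M^{-O(1)}$. The least number of rounds that permits $O(M\epsilon^{-2}\log M)$ comparisons is $\Theta(1+\log M/\log(1/\epsilon))$. If $\epsilon=M^{-\alpha}$ with $\alpha>0$ fixed, it equals $1+\lceil1/(2\alpha)\rceil$ for large $M$.*

*Proof.* Part 3 gives the upper bounds. By part 1, such a learner with $k\le L$ rounds has $k(MB)^{1/k}=O(B)$, where $B=\epsilon^{-2}L$. For $x=L/k$, this gives $e^x/x=O(\epsilon^{-2})$, so $x=O(\log(1/\epsilon))$. For bounded $k$, it also gives $M=O(B^{k-1})$. When $\epsilon=M^{-\alpha}$, this forces $2\alpha(k-1)\ge1$. ∎

The theorem of [1] adapts to the gaps and allows $\epsilon=0$. Both features can be kept.

**Corollary 10.** *Let $\epsilon\in[0,1/4]$ and $\Delta_i=\max\{\epsilon,\min_{j\ne i}|p_{i,j}-1/2|\}$, and suppose $\Delta=\min_i\Delta_i>0$. There is a learner that does not know the gaps and, with probability at least $1-\delta$, returns an $\epsilon$-AMPR after $O(\log(M/\Delta))$ rounds and*
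$$O\Big(\sum_i\Delta_i^{-2}\log\frac{M\log(2/\Delta_i)}{\delta}\Big)$$
*comparisons.*

This sample bound improves Theorem 4 of [1] by at least a factor of order $\log M$. For $\epsilon=0$ it is the bound of [4], and our addition is the number of rounds. The proof is in Appendix E.

## 9 Conclusion and Future Work

We have determined how the sample complexity of AMPR depends on the number of rounds. Two gaps remain. One is the factor $(\log M)^{O(1/k)}$ at the possible exceptional $k$, which lies near the point where the two terms of $F_k$ balance. The other is the dependence of the first term on $\delta$ when $\delta$ is superpolynomially small. Our constants are large, and we make no claim about empirical performance.

# Appendices

Each table algorithm makes $O(M^3)$ measurements, so whp all of them are accurate. We use this without further mention. We also use two standard tail bounds.

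**(T1)** If $Q_1,\dots,Q_G\ge0$ are independent and $\|Q_t\|_\nu\le a\nu$ for all integers $\nu\ge1$, then $\mathbb P(\sum_tQ_t>6eaG)\le e^{-2G}$. This follows from $\mathbb Ee^{Q_t/(2ea)}\le2$.

**(T2)** A sum of independent $[0,b]$-valued variables with total mean $\mu$ exceeds $2\mu+2bL$ with probability at most $M^{-2}$.

## A Proofs of Lemmas 1–3

*Lemma 1.* Let $x=\theta_i-\theta_j$. If $|x|\le T$, both outcomes have probability at least $e^{-T}/2$. By the multiplicative Chernoff bound, with probability $1-\eta$ both frequencies are within a factor $e^{\pm\gamma/2}$ of their means. The log-odds is then within $\gamma$ of $x$.

If $x>T$, the only possible error is an estimate below $T-\gamma$. This is no more likely than at $x=T$. The case $x<-T$ is symmetric. ∎

*Lemma 2.* In an $\epsilon$-table, $x_{ij}>\epsilon$ implies $\theta_i>\theta_j$, so this relation is acyclic. If $p_{i,j}>1/2+\epsilon$, then $\theta_i-\theta_j>4\epsilon$, and hence $x_{ij}>\epsilon$. Any linear extension of the relation is therefore an $\epsilon$-AMPR.

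For the second claim, abort the algorithm before it exceeds $N$ comparisons. It then fails with probability at most $1/M$. Run an odd number $t$ of copies in parallel and take entrywise medians. The failure probability is at most $2^tM^{-t/2}\le M^{-t/4}$, which is at most $\delta$ for some $t=O(\lambda)$. ∎

*Lemma 3.* (1) An estimate above $D+3$ in absolute value has the correct sign and implies a distance above $D+2$. By maximality, each $i\in X$ has an anchor with $|x_{ia}|\le D+3$. The clipped distance is then at most $D+4<2D$, so it equals the true distance.

(2) At most $1+2\ell/D$ anchors lie within distance $\ell$ of $i$, which gives the hint. Given an $h$-hint, measure $i$ against the anchors whose index is within $h+9$ of the hint. Every other anchor lies on a known side of $i$ at distance above $8D$, and receives the entry $\pm8D$.

(3) Consider a pair $(i,j)$ outside the given family. Suppose one of the two items, say $i$, has an anchor $a$ with $|x_{ia}|\le4D+1$. Then $|\theta_i-\theta_a|\le4D+2$, and $x_{ia}-x_{ja}$ is within $\gamma$ of
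$$y=(\theta_i-\theta_a)-[\theta_j-\theta_a]_{8D}.$$
Either $y=\theta_i-\theta_j$, or both numbers have the same sign and absolute value at least $4D-2>20$. Thus $[x_{ia}-x_{ja}]_{20}$ is a valid entry.

Otherwise both items are remote, so they lie in different cells. The signs in their profiles reveal their order, and the entry is $\pm20$.

(4) Take a net of $X$ with $D=10$. The signs of the table give $3$-hints, and no item of $X$ is remote. Apply (2) and (3). ∎

## B Proofs of Propositions 4 and 5

*Proposition 4.* No pair is compared twice, so we may draw the whole tournament in advance.

For the first claim, reveal each outcome only when the sequential process uses it. While $i$ and $q$ share a bucket, a third pivot $a$ in that bucket puts $i$ above itself and $q$ below with probability
$$\frac{v_iv_a}{(v_i+v_a)(v_q+v_a)}.$$
The reverse separation has $v_q$ in place of $v_i$ in the numerator. The two probabilities are thus in the ratio $v_i:v_q$. The same ratio holds when the pivot is $i$ or $q$. The pair is separated at the latest when $q$ rings, which proves the claim.

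For the cost, fix the tournament and an item $i$. Let $Y_l$ count the pivots of round $l$, other than $i$, that share a bucket with $i$ at time $t_{l-1}$. Switching off the clock of $i$ can only increase these counts, so we do that. Let $z(t)$ be the number of items of $S\setminus\{i\}$ in the bucket of $i$.

Of these $z$ items, say $z_1$ beat $i$ and $z_2$ lose to $i$. Let $b_q$ be the decrease in $z$ if $q$ rings. A pivot always removes itself. Of two items on the same side of $i$, exactly one removes the other by ringing. Hence
$$\sum_qb_q\ge\binom{z_1+1}2+\binom{z_2+1}2\ge\frac{z^2}4 .$$
Since $z^\nu-(z-b)^\nu\ge z^{\nu-1}b$, the function $f(t)=\mathbb Ez(t)^\nu$ satisfies
$$f'\le-\tfrac14\mathbb Ez^{\nu+1}\le-\tfrac14f^{1+1/\nu}.$$
So $(f^{-1/\nu})'\ge1/(4\nu)$, and $\|z(t)\|_\nu\le4\nu/t$.

Given the past, $Y_l$ is binomial with $z(t_{l-1})$ trials and success probability at most $n^{l/r-1}$. A binomial variable with mean $\mu$ has $\nu$-norm $O(\mu+\nu)$. Thus $\|Y_l\|_\nu=O(\nu n^{1/r})$, where for $l=1$ we use $z(0)\le n$. Summing over $i$ and $l$ by Minkowski's inequality finishes the proof. ∎

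*Proposition 5.* The cost follows from Proposition 4 and (T1). For each relevant pair, the survey gives $G$ independent Bernoulli$(p_{i,q})$ verdicts. By Lemma 1 and a union bound, the net and the profiles are valid whp. Items outside $S$ are never pivots, so they do not affect the net.

Condition on a successful survey. A verdict at distance above $4L$ is wrong with probability at most $M^{-4}$. Lemma 3(2) then gives the bound on $\max_id_i$.

Since anchors are more than $D$ apart, for integers $t\ge0$ we also have
$$\mathbb P(d_i>2t+1)\le2\sum_{l\ge0}e^{-(t+l)D}\le3e^{-tD}.$$
So $\|d_i\|_\nu=O(\nu)$. The sums of $d_i$ over the $G$ groups are independent and have $\nu$-norm $O(\nu M/G)$. Now apply (T1). ∎

## C Proof of Theorem 6

We first prove a counting lemma.

**Lemma 11.** *Attach independent random variables to the positions $1,\dots,M$. For $i<j$, let the event $E_{ij}$ depend only on positions $i,\dots,j$. Suppose $\mathbb P(E_{ij})\le e^{-\rho_i(j-i-1)}$, where $0<\rho\le\rho_i\le1$. Then whp no event with $j-i>\ell:=\lceil4L/\rho\rceil$ occurs, and the number of events that occur is $O(\sum_i\rho_i^{-1}+L^3\rho^{-2})$.*

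*Proof.* The first claim is a union bound. Group the remaining events by their left endpoints, in blocks of $\ell$ consecutive positions. Each block contributes at most $\ell^2$. The even blocks are mutually independent, and so are the odd blocks. The total mean is at most $2\sum_i\rho_i^{-1}$. Apply (T2) to each of the two families. ∎

Number the items in increasing order of $\theta$, breaking ties arbitrarily. Since $w\ge L^8$, we have $D\ge10$, $R\le2L$, $u\ge L^6/4$ and $G=O(w^{1/4}L)\le w$.

**The first $k-2$ rounds.** Whp $|Z|\le3M/w$. For $k\ge3$, the mean $M/(uw)$ of $|S|$ lies between $s^{k-2}R^2/2$ and $s^{k-2}R^2$. In particular it exceeds $L^8$. So whp $S$ is nonempty, $|S|\le3M/(uw)$, and $G|S\cup Z|=O(M)$. By Proposition 5, each $\hat c(i)$ is an $R$-hint, and SCOUT costs
$$O\big(kMsR^{2/(k-2)}\big)=O\big(kMsR^{6/k}\big).\tag{2}$$

Each $H_g$ is an interval that avoids $S$. Apply Lemma 11 to the events "no item strictly between $i$ and $j$ belongs to $S$", with all $\rho_i=1/(uw)$. Since $M/(uw)\ge L^3$, whp
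$$\max_g|H_g|=O(Luw),\qquad\sum_g|H_g|^2=O(Muw).\tag{3}$$
For $k=2$, (3) holds because $H_0=[M]$ and $M\le uw$.

**Correctness.** A vote at distance above $D$ is wrong with probability at most $2^Re^{-DR/2}\le e^{-DR/4}\le M^{-4}$. So whp all such votes are correct. Since $P_g\subseteq H_g$, the set $A^+$ is a $D$-chain whose order is known.

For step 6, guess the order of $i$ and $a\in A^+$ as follows.

- If $a\in A$, use the sign in the profile of $i$.
- If $a\in P_g$ and $|g-\hat c(i)|\le R$, use the vote.
- If $a\in P_g$ and $|g-\hat c(i)|>R$, use the sign of $g-\hat c(i)$, which equals the sign of $g-c(i)$.

All guesses at distance above $D$ are correct, so they give $3$-hints for $A^+$.

Let $i$ and $j$ be remote relative to $A^+$ and share a cell of $A^+$. They are then loose and share a cell $g$ of $A$. The interval between $\theta_i$ and $\theta_j$ is more than $4D$ away from every anchor of $A^+$. Each $q\in P_g$ is within $2D$ of such an anchor, so it is more than $2D$ away from this interval. The votes of $i$ and $j$ on $q$ are therefore correct and equal. Thus $i$ and $j$ are twins, and Lemma 3(3) applies.

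**The number of twins.** Condition on $S$ and on the clocks and comparisons of SCOUT within $S$. Assume that $A$ is valid and that (3) holds. Draw a vote in advance for every ordered pair. Attach to position $q$ the label $U_q$ and all votes $(i,q)$. These variables are independent across positions and independent of the conditioning.

For nonempty $H_g$, put
$$\tau_g=\min\{1/w,\ u/(4|H_g|)\}.$$
By (T2), with $2L$ replaced by $3L$ to allow a union bound over $g$, whp each $H_g$ has at most $u/2+3L\le u$ items with label at most $\tau_g$.

For $i<j$ in the same $H_g$, let $E_{ij}$ be the event that their votes agree on every $q$ with $i<q<j$ and $U_q\le\tau_g$. For all other pairs, let $E_{ij}$ be empty.

Twins $i<j$ in cell $g$ satisfy $E_{ij}$. Indeed, any $q$ between them is more than $3D$ away from all anchors of $A$. If also $U_q\le\tau_g$, then $q$ is in $Z$, is listed, and has one of the $u$ smallest labels in $H_g$. Hence $q\in P_g$.

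For $i<q<j$, item $i$ wins its vote against $q$ with some probability $a\le1/2$. Independently, $j$ wins its vote with some probability $b\ge1/2$. The two votes agree with probability $\frac12+2(a-\frac12)(b-\frac12)\le\frac12$. Therefore
$$\mathbb P(E_{ij})\le(1-\tau_g/2)^{j-i-1}.$$

Apply Lemma 11 with $\rho_i=\tau_g/2$ on $H_g$ and $\rho_i=1$ elsewhere. By (3), $1/\rho=O(Lw)$. So whp the number of twin pairs is
$$O\Big(Mw+\frac1u\sum_g|H_g|^2+L^5w^2\Big)=O(Mw),$$
where the last step uses (3) and $w\le\sqrt M$.

**The last two rounds.**

- Step 4(a) costs $O(MRG)=O(ML^2w^{1/4})=O(Ms)$.
- Step 4(b) costs $O(u|Z|G)=O(Ms)$.
- Step 4(c) costs $O(MuR^2)=O(Ms)$ if $k\ge3$. If $k=2$, there is one cell and it costs $O(MsR)$.
- Step 6 costs $O(Mw^{1/4}B+MwB)=O(Ms)$.

Together with (2), the total is $O(kMsR^{6/k})$, and $R=O(L/\log w)$. ∎

## D Proof of Theorem 7

If $r=1$, measure all pairs.

If $r\ge2$ and $M^{1/r}\ge L^{16}$, use Theorem 6 with $k=r$ and $\gamma=1$. Here $w\ge M^{1/r}/L\ge M^{1/(2r)}\ge L^8$. Hence $(L/\log w)^{6/r}\le(2r)^{6/r}=O(1)$.

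Otherwise $r>L/(16\log L)$, and we use MANYROUNDS. Its steps 2–6 take at most $J$ rounds.

**Step 1.** Whp $1\le|S|\le3M/L$, and every $\lceil3L^2\rceil$ consecutive items include one from $S$. Thus $|H_g|=O(L^2)$. Since $G=O(L)$, SCOUT costs $O(rM^{1+1/(r-J)})$. This is $O(rM^{1+1/r})$, because
$$\frac{LJ}{r(r-J)}=O\Big(\frac{\log^3L}{L}\Big).$$

**Steps 2 and 3.** Passing the test implies $|\hat c(i)-c(i)|\le h$. The test passes once $h\ge d_i+2$, since both anchors are then on the proper sides of $i$ at distance above $D$. As $d_i+2\le L$, this happens within the allowed range. Item $i$ thus needs $O(d_i+1)$ measurements. By Proposition 5, the two steps cost $O(ML)$.

**Correctness.** An accepted net is a $D$-chain, and each item of $Y_g$ is within $D+6<2D$ of its assigned anchor. The index of that anchor is a $2$-hint, and no item of $Y_g$ is remote from this chain. So step 6 yields a $1$-table on $Y_g$ in both branches. Every item that is remote from $A$ is listed, so step 7 is valid.

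**Steps 4–6.** Apart from the all-pairs branch, these steps cost $O(ML)$. Condition on the sets $Y_g\subseteq H_g$, and put $n_g=|Y_g|=O(L^2)$.

Call a trial *bad* if it is abandoned or one of its estimates is not a $(20,1)$-estimate. By Proposition 4 and (T1), with probability at least $1-e^{-2\sqrt L}$ its copies cost
$$O(\sqrt L\,n_g^{6/5})=O(n_gL^{9/10})\le n_gL .$$
By Lemma 1, some estimate is inaccurate with probability at most $n_g^2e^{-c\sqrt L}$. So trials are bad independently, each with probability at most $L^{-2}$.

By Lemma 3(1), a trial that is not bad is accepted. A bad trial causes $O(n_g^2L)=O(L^5)$ further comparisons. The total mean of these costs is $O(ML)$, so by (T2) their sum is $O(ML)$ whp.

Finally, $L\le re^{L/r}=rM^{1/r}$. The whole cost is therefore $O(rM^{1+1/r})$. ∎

## E Proofs of the Upper Bounds in Theorem 8 and of Corollary 10

By Lemma 2, it suffices to bound the cost of computing an $\epsilon$-table whp and then multiply by $\lambda$. We use (1) with $\gamma=\epsilon$, so $F_k=kMs+MB$.

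**Part 2.** For $k=1$, measuring all pairs costs $O(F_1)$. For $k\ge2$, Theorem 7 and Lemma 3(4) give the cost
$$O\big((k-1)M(ML)^{1/(k-1)}+MB\big)=O\big(kMs\,(wL)^{1/(k-1)}+MB\big).\tag{4}$$
Use (4) if $w<L^8$, and Theorem 6 otherwise. In both cases the cost is $O(L^{18/k}F_k)$. It is $O(F_k)$ in each of the following situations.

- $k\ge\log L$, since then $L^{18/k}\le e^{18}$.
- $w\le1/L$, by (4).
- $k<\log L$ and $w\ge M^{1/(4k^2)}$. Then $w\ge L^8$ and $(L/\log w)^{6/k}\le(4k^2)^{6/k}=O(1)$.

Write $w_k$ for $w$, and note that it decreases in $k$. An exceptional $k$ must satisfy $2\le k<\log L$ and $1/L<w_k<M^{1/(4k^2)}$. For such a $k$,
$$w_{k+1}=w_k(MB)^{-1/(k(k+1))}<M^{-1/(4k^2)}<1/L .$$
So no larger value is exceptional, and there is at most one exception.

If $\epsilon\ge M^{-1/(4\log L)}$ and $k<\log L$, then
$$w_k\ge M^{1/k}/B\ge M^{1/(2k)}/L\ge M^{1/(4k^2)}.$$
In that case there is no exception.

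**Part 3.** Put $r=k-1$. Then $M^{1/r}\le\epsilon^{-2}$ and $1\le r\le L$. On this range, $rL^{1/r}$ is largest at an endpoint and is therefore $O(L)$. So (4) is $O(M\epsilon^{-2}L)$. ∎

**Corollary 10.** Apply Theorem 7 with $r=\lceil L\rceil$, followed by Lemma 2. This gives a $1$-table with failure probability $\delta/2$, using $O(M\log(M/\delta))$ comparisons. Declare all items active.

In stage $t=1,2,\dots$, refine this table on the active items to accuracy $\gamma_t=2^{-t}$ by Lemma 3(4). Use $\eta=c\delta/(Mt^2)$ for each measurement. Record "$i$ above $j$" whenever $x_{ij}>\gamma_t$. Deactivate an item once its order relative to all other items is recorded. Stop when no item is active or $\gamma_t\le\epsilon$, and return a linear extension of the records.

With probability at least $1-\delta$, all tables are valid, so all records are correct. A pair with $p_{i,j}>1/2+\epsilon$ is recorded either by the time one of its items is deactivated or in the last stage. The output is thus an $\epsilon$-AMPR.

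Consider the first stage with $\gamma_t\le\Delta_i$. Either $\gamma_t\le\epsilon$, or all distances from $i$ are at least $4\gamma_t$. In both cases $i$ takes part in no later stage. Stage $t$ takes one round and costs $O(4^t\log(Mt/\delta))$ per active item. Summing over stages and items gives the claim. ∎

## F Proof of the Lower Bound in Theorem 8

Fix a learner with $k$ rounds, at most $N$ comparisons, and success probability at least $3/4$. Put $B=\epsilon^{-2}L$ and $b=B/64$.

**Two coupled runs.** Draw the following independently:

- a uniform ordering $\pi=(\pi_1,\dots,\pi_M)$ of the items;
- the random seed of the learner;
- for each unordered pair of items, a uniformly chosen *favorite* and a tape of independent outcomes, each won by the favorite with probability $(1+3\epsilon)/2$.

For $\beta\in\{0,1\}$, the *couples* of run $\beta$ are the pairs $\{\pi_l,\pi_{l+1}\}$ with $l\equiv\beta\pmod2$. In that run, comparisons of a couple are read from its tape. Every other comparison is won by the item that comes earlier in $\pi$.

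Given $\pi$ and the favorites, each run is a limit of PL models. To obtain it, keep the skill ratio within each couple fixed and let all other distances tend to infinity. These models eventually have the same unique $\epsilon$-AMPR, which places each favorite above its partner. The probability of returning it is a polynomial in the $p_{i,j}$. So each run succeeds with probability at least $3/4$.

**Most couples are compared often.** Fix a run. Call a couple *light* if it is compared at most $b$ times. Call it *balanced* if its two win counts differ by at most $4\epsilon b$ at the end.

Over $b$ steps, the difference of the win counts drifts by at most $3\epsilon b$. By Hoeffding's maximal inequality, a couple is light and unbalanced with probability at most $2e^{-\epsilon^2b/2}=2M^{-1/128}$. By Markov's inequality, with probability $1-o(1)$ there are fewer than $M/L$ such couples.

Condition on $\pi$, the seed and the observed outcomes. The likelihood factorizes, so the favorites of the couples remain independent. For $\epsilon\le1/4$ we have $(1+3\epsilon)/(1-3\epsilon)\le e^{8\epsilon}$. The posterior odds for a balanced couple are therefore at most $e^{32\epsilon^2b}=\sqrt M$. If at least $M/L$ couples are balanced, the conditional success probability is at most
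$$\Big(1-\frac1{1+\sqrt M}\Big)^{M/L}=o(1).$$
Hence, with probability at least $3/4-o(1)$, the run has fewer than $2M/L$ light couples.

This holds for both runs at once with probability at least $1/3$. We can therefore fix the seed and the tapes so that it holds for at least $M!/3$ orderings. Call these orderings *good*.

Call a pair of items *heavy* if it is compared more than $b$ times in at least one run. There are at most $2N/b$ heavy pairs. In a good ordering, all but at most $4M/L$ consecutive pairs are heavy. In particular $2N/b\ge M/2$, so
$$N\ge MB/256.\tag{5}$$

**The information in one round.** Fix which items occupy even positions of $\pi$. There are at most $2^M$ choices.

Consider the graph of the pairs queried in round $r$ of either run. Let it have $m_r$ edges, so that $\sum_rm_r\le2N$. The *record* of the round states, for each edge, which endpoint comes first in $\pi$ and whether the two are consecutive. The parities and the records identify the queried couples. They therefore determine all outcomes so far in both runs, and hence the next queries.

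We claim that a graph with $m$ edges admits at most $(2e(1+2m/M))^M$ records.

To see this, first choose the $f$ consecutive edges and their directions, in at most $2^M\binom mf$ ways. These edges form paths that occupy intervals of $\pi$, and the order within each path is determined. Contract the paths. What remains is an acyclic orientation of a multigraph with $M-f$ vertices and at most $m$ edges.

An acyclic orientation is determined by its out-degrees. Indeed, if two distinct orientations have the same out-degrees, the edges on which they differ contain a directed cycle. There are at most $\binom{m+M}{M-f}$ out-degree sequences. By Vandermonde's identity, the number of records is at most
$$2^M\sum_f\binom mf\binom{m+M}{M-f}=2^M\binom{2m+M}{M}\le\big(2e(1+2m/M)\big)^M,$$
as claimed.

There are at most $M^{2k}\le2^M$ sequences $(m_1,\dots,m_{k-1})$. For each of them, the AM–GM inequality bounds the number of record sequences for the first $k-1$ rounds by
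$$\big(2e(1+8N/(kM))\big)^{(k-1)M}.$$

**Recovering the ordering.** The first $k-1$ records determine the queries of all $k$ rounds, and hence the heavy pairs. A good ordering is then specified by two further choices.

1. Choose its consecutive heavy pairs, with their directions. This is a set of at most $M$ out of at most $4N/b$ arcs, so there are at most $(e(1+4N/(bM)))^M$ choices.
2. Order the resulting paths. There are at most $4M/L+1$ of them, so there are at most $M^{4M/L+1}\le e^{5M}$ choices.

The product of all these counts is at least $M!/3$. Taking $M$-th roots gives
$$M\le C^k\Big(1+\frac{8N}{kM}\Big)^{k-1}\Big(1+\frac{256N}{MB}\Big).$$
By (5) and $k\le B$, both terms $1$ can be absorbed into $C^k$. Thus
$$(N/M)^k\ge C^{-k}k^{k-1}MB .$$
Since $k^{(k-1)/k}\ge k/2$, we obtain $N\ge ckM(MB)^{1/k}$. Together with (5), this gives $N\ge cF_k$. ∎
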